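# The worst-case number of shifts needed to start inverse iteration for the generalised nonsymmetric eigenproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Freitag and Spence for inexact inverse iteration applied to $Ax=\lambda Mx$ requires a shift within $\varrho/2$ of the wanted eigenvalue, where $\varrho$ is a scaled separation. We study the worst-case cost of finding such a shift when the eigenvalue is simple and well conditioned, lies in a known disc of radius $R\varrho$, and has an eigenvector close in angle to a given vector. Consider randomised algorithms that use matrix-vector products and exact shifted solves, without adjoints, in numbers bounded independently of the dimension. Success with probability $p$ requires at least $pR^2-1$ distinct shifts, and certain success requires $(2\pi/\sqrt{27}+o(1))R^2$. A grid search attains both constants, the first for $p\le\pi/\sqrt{12}$, in the limit of accurate starting vectors and solves. A bound of order $R^2$ already holds for $M=I$, with dimension and norm polynomial in $R$ and the number of operations. If the shifts are bounded and every operation may have a fixed, arbitrarily small error, the same lower bounds hold with adjoints, and for pencils with only one finite eigenvalue. In contrast, $O(\log R)$ inexact solves suffice if they are selected by a minimum-norm rule.

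**Key words.** Inverse iteration, nonsymmetric generalised eigenproblem, separation, lower bounds

**AMS subject classifications.** Primary 65F15. Secondary 15A18, 65Y20.

## 1. Introduction

Suppose that we are given a good approximation $x^{(0)}$ to an eigenvector $x_1$ of

$$Ax=\lambda Mx,\qquad A,M\in\mathbb C^{n\times n},\tag{1.1}$$

but only a rough location for its simple, finite eigenvalue $\lambda_1$. Inverse iteration improves $x^{(0)}$ by solving systems with the matrix $A-\sigma M$, and needs a shift $\sigma$ near $\lambda_1$. In this paper we ask how many shifts must be tried before a suitable one is found.

The analyses of inexact inverse iteration by Golub and Ye [7] and by Berns-Müller and Spence [2] depend on the conditioning of a full basis of eigenvectors. Freitag and Spence [6] remove this dependence by working with the trailing blocks $T_{22}$, $S_{22}$ of a generalised Schur form. Their basic requirement on the shift [6, (3.16)] is

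$$|\lambda_1-\sigma|<\frac{\varrho}{2},\qquad \varrho:=\frac{\operatorname{sep}(\lambda_1,(T_{22},S_{22}))}{\|S_{22}\|}.\tag{1.2}$$

Later work, such as [15, 18], refines the rates and covers other methods, but is also local. For nonnormal problems $\varrho$ can be far smaller than the distance from $\lambda_1$ to the other eigenvalues. One might therefore hope that a better analysis, or a better use of the solves, would bring the shift into the disc (1.2) from much further away.

We show that in the worst case this cannot be done faster than by exhaustive search. If $x^{(0)}$ is accurate, one solve locates $\lambda_1$ from a distance slightly less than $\varrho$ (Theorem 3.3). On the other hand, there are matrices for which exact solves at distances slightly greater than $\varrho$ give essentially no information about $\lambda_1$ (Theorem 4.1). The number of shifts needed is thus governed by the problem of covering the search region with discs of radius $\varrho$ (Corollary 4.3).

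The lower bound allows adaptive and random shifts, arbitrary right-hand sides and many solves per shift. It applies to Rayleigh quotient iteration, to Jacobi-Davidson with the correction computed from shifted solves, to rational Krylov methods [12] and to contour integral methods [13]. A second construction shows that, if all operations may be slightly inexact and the shifts are bounded, neither adjoints nor an infinite eigenvalue gap help (Theorem 5.1).

The closest lower bounds known to us concern matrix-vector products alone. Simchowitz, El Alaoui and Recht [14] treat symmetric eigenproblems. Chewi et al. [4] use rotational invariance to reduce adaptive algorithms to block Krylov methods, and we use this idea in the first step of our proof. Dereziński, Epperly and Meyer [5] and Chen et al. [3] develop it for linear systems, including nonsymmetric ones. In those papers the difficulty is polynomial approximation, which says nothing once exact shifted solves are available. Searches over shifts occur as upper bounds, for example in [10], but we know of no earlier proof that a search is necessary for algorithms with shifted solves. The fast diagonalisation algorithm of Banks et al. [1] inverts full matrices and lies outside our setting.

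Section 2 collects standard facts and describes the model of computation. Section 3 analyses a search based on inexact inverse iteration. Section 4 contains the main lower bound, and section 5 treats adjoints and pencils with one finite eigenvalue. Section 6 gives two situations in which $O(\log R)$ solves suffice.

We write $\|\cdot\|$ for the 2-norm, $s_1\ge\dots\ge s_n=s_{\min}$ for singular values, and $D(c,r)$ for a closed disc. If $D=D(c,r)$, then $aD:=D(c,ar)$. The $h\times h$ matrix with ones on the superdiagonal and zeros elsewhere is $N_h$. Gaussian vectors and matrices have independent standard complex Gaussian entries.

## 2. Standard results and the model of computation

Let the pencil (1.1) be regular. Scale the right and left eigenvectors of $\lambda_1$ so that $\|Mx_1\|=1$ and $u_1^HMx_1=1$. Then $\|u_1\|\ge1$ measures the conditioning of $\lambda_1$. Let the columns of $Q_2$ and $Z_2$ be orthonormal bases of $(Mx_1)^\perp$ and $x_1^\perp$. Up to unitary equivalence, the quantities in (1.2) are

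$$T_{22}=Q_2^HAZ_2,\qquad S_{22}=Q_2^HMZ_2,\qquad \operatorname{sep}=s_{\min}(T_{22}-\lambda_1S_{22}).$$

**Lemma 2.1.** *If $(A-\sigma M)y=v$, then*

$$(\lambda_1-\sigma)\,u_1^HMy=u_1^Hv,\tag{2.1}$$

*and, provided that $|\lambda_1-\sigma|<\varrho$,*

$$\|Q_2^HMy\|\le\frac{\|Q_2^Hv\|}{\varrho-|\lambda_1-\sigma|}.\tag{2.2}$$

*Furthermore,*

$$\operatorname{sep}\ge s_{n-1}(A-\lambda_1M)/\|u_1\|.\tag{2.3}$$

*Proof.* Multiplication by $u_1^H$ gives (2.1). Since $Q_2^HA=T_{22}Z_2^H$ and $Q_2^HM=S_{22}Z_2^H$, we have $Q_2^HMy=S_{22}(T_{22}-\sigma S_{22})^{-1}Q_2^Hv$, which gives (2.2).

For a unit vector $z\perp x_1$, the vector $w=(A-\lambda_1M)z$ has norm at least $s_{n-1}(A-\lambda_1M)$ and is orthogonal to $u_1$. Hence $|(Mx_1)^Hw|^2\le(1-\|u_1\|^{-2})\|w\|^2$, that is, $\|Q_2^Hw\|\ge\|w\|/\|u_1\|$. □

After a translation and scaling of the eigenvalue parameter, we may assume that the search region is centred at $0$ and that $\varrho\ge1$.

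**Definition 2.2.** The class $\mathcal P(R,\kappa,t)$ consists of all triples $(A,M,x^{(0)})$, of any order $n$, with a simple finite eigenvalue $\lambda_1$ such that

$$|\lambda_1|\le R,\qquad \varrho\ge1,\qquad \|u_1\|\le\kappa,\qquad \|b-Mx_1\|\le t,\quad\text{where } b:=\frac{Mx^{(0)}}{\|Mx^{(0)}\|}.$$

If $2\kappa t<1$, these conditions determine $\lambda_1$, because $u_1^HMx=0$ for an eigenvector $x$ of any other eigenvalue.

An *algorithm* receives $x^{(0)}$ and the parameters of the class, and accesses the pencil by two kinds of *calls*.

- A *product* takes $v$ and returns $Av$ or $Mv$.
- A *solve* with tolerance $\tau\ge0$ takes $\sigma$ and $v$ and returns some $y$ with $\|(A-\sigma M)y-v\|\le\tau\|v\|$. If $\sigma$ is an eigenvalue, it returns the message "singular" instead.

Each call may depend in any measurable way on the earlier answers and on random numbers. The algorithm makes at most $m$ calls, uses at most $k$ distinct shifts, and outputs a number $\hat\sigma$. By stopping it if necessary, we may assume that it respects these limits on all inputs. With a direct solver, $k$ counts factorisations.

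The algorithm *succeeds* if $|\hat\sigma-\lambda_1|<1/2$, which guarantees (1.2). A guarantee of success must hold for all admissible answers. Exact answers are always admissible, so a lower bound for $\tau=0$ holds for every $\tau$.

## 3. A search by inexact inverse iteration

The following method takes one step of inexact inverse iteration from $x^{(0)}$ for each shift in a list.

**Algorithm 3.1** (Search).
Input: $b=Mx^{(0)}/\|Mx^{(0)}\|$ and shifts $\sigma^{(1)},\dots,\sigma^{(k)}$.
For $\sigma=\sigma^{(1)},\dots,\sigma^{(k)}$:

1. Find $y$ with $(A-\sigma M)y=b-d$ and $\|d\|\le\tau$. Skip this shift if the answer is "singular".
2. Set $\alpha=b^HMy$.
3. If $|\alpha|\ge1/2$ and
$$\|My-\alpha b\|\le|\alpha|/(8\kappa),\tag{3.1}$$
stop with output $\hat\sigma=\sigma+1/\alpha$.

The second part of the next lemma is a variant of the one step bound in [6, Lemma 3.3].

**Lemma 3.2.** *Let $(A,M,x^{(0)})\in\mathcal P(R,\kappa,t)$ and $\theta:=32\kappa(t+\tau)\in(0,1)$.*

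1. *If $\alpha\neq0$ and (3.1) holds, then $|\lambda_1-\sigma-1/\alpha|\le|\lambda_1-\sigma|/6$.*
2. *If $0<|\lambda_1-\sigma|\le1-\theta$, then both tests in step 3 are passed.*

*Proof.* Note that $|u_1^H(b-d)-1|\le\kappa(t+\tau)\le1/32$.

1. Write $My=\alpha(b+e)$ with $\|e\|\le1/(8\kappa)$. By (2.1),
$$\lambda_1-\sigma-\frac1\alpha=-(\lambda_1-\sigma)\frac{u_1^H(d+e)}{u_1^H(b-d)}.$$
The fraction has modulus at most $(1/32+1/8)/(31/32)<1/6$.

2. The shift is not an eigenvalue, since $0<|\lambda_1-\sigma|<\varrho$. Write $My=\omega Mx_1+w$ with $w\perp Mx_1$. By (2.2), $\|w\|\le(t+\tau)/\theta=1/(32\kappa)$. By (2.1), $|\omega|\ge|u_1^HMy|-\kappa\|w\|\ge15/16$. Therefore
$$My=\omega(b+e'),\qquad\|e'\|\le1/(15\kappa).\tag{3.2}$$
This gives $|\alpha|\ge14|\omega|/15>1/2$ and $\|My-\alpha b\|\le|\omega|\|e'\|\le|\alpha|/(14\kappa)$. □

**Theorem 3.3.** *Under the assumptions of Lemma 3.2, Algorithm 3.1 succeeds whenever $0<|\lambda_1-\sigma^{(i)}|\le1-\theta$ for some $i$.*

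*Proof.* By part 2 of the lemma the algorithm stops at some shift $\sigma$. There $|1/\alpha|\le2$, so part 1 gives $|\lambda_1-\sigma|\le12/5$ and then $|\lambda_1-\hat\sigma|\le2/5$. □

## 4. A lower bound for exact solves

Our main result says that every algorithm is matched by a list of points drawn without looking at the matrix.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $R\ge2$ and $0<\eta\le1/2$, and consider an algorithm that makes at most $m\geq 1$ exact calls with at most $k$ distinct shifts. Then there is a random set $\mathcal Z$ of at most $k+1$ points such that, for every $\lambda\in D(0,R)$, some problem $(A,I,x^{(0)})\in\mathcal P(R,1+\eta,\eta)$ satisfies*

$$\lambda_1=\lambda,\qquad \varrho\le1+\eta,\qquad \max\{n,\|A\|\}\le(mR/\eta)^C,$$

*and on this problem*

$$\Pr\big(|\hat\sigma-\lambda_1|\le1\big)\le\Pr\big(\operatorname{dist}(\lambda,\mathcal Z)\le1+\eta\big)+\eta.\tag{4.1}$$

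The construction uses the familiar fact that the resolvent of a large Jordan block is exponentially large on a disc [16]. We cover a large region by such discs and remove those near $\lambda$. The main task is to show that no combination of solves cancels the contribution of the remaining blocks and exposes the hole.

### 4.1. The construction

Let $L\ge8R$ be $R$ times a power of two, to be fixed below. Choose discs $D_j=D(c_j,r_j)$, $j=1,\dots,J$, such that the discs $\frac18D_j$ cover $D(0,4L)$, as follows.

- For $D(0,4R)$, use $O(R^2/\eta^2)$ discs with centres in that set and $r_j=\eta/8$.
- For each annulus $2^{i+2}R\le|z|\le2^{i+3}R$ with $i\ge0$ inside $D(0,4L)$, use a bounded number of discs with centres in the annulus and $r_j=2^iR$. Include $D_1=D(4R,R)$.

Thus $J=O(R^2/\eta^2+\log L)$ and $\eta/8\le r_j\le L$.

Given $\lambda\in D(0,R)$, call $j$ *near* if $D_j$ meets $D(\lambda,1+\eta/4)$, and *far* otherwise. Discs of the second kind lie in $|z|\ge3R$ and are always far. Hence near discs lie in $D(\lambda,1+\eta/2)$, and every other point of $D(0,4L)$ lies in $\frac18D_j$ for some far $j$.

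Put $s=\eta/(256m)$, and let $h$ be the least integer with

$$\epsilon_h:=2^{1-h}(1+2L/s)^m\le\frac1{(m+1)L}.\tag{4.2}$$

Then $m<h=O(m\log(mL/\eta))$. Define

$$B_j=c_jI+r_jN_h,\qquad B_j'=\begin{cases}B_j,& j\text{ far},\\ (\lambda+1+\eta/4)I,& j\text{ near}.\end{cases}$$

With $\mu=(m+1)h$ and $n=1+Jh\mu$, define the $n\times n$ matrices

$$K_\lambda=[\lambda]\oplus\bigoplus_{j=1}^J(B_j'\otimes I_\mu),\qquad K_*=[c_1]\oplus\bigoplus_{j=1}^J(B_j\otimes I_\mu).$$

The matrix $K_*$ does not depend on $\lambda$, and it has the same set of eigenvalues as $K_\lambda$ outside $D(\lambda,1+\eta)$. Since $s_{\min}(B_j-\lambda I)\ge|c_j-\lambda|-r_j$, we have

$$s_{n-1}(K_\lambda-\lambda I)\ge1+\eta/4.\tag{4.3}$$

Finally, put $\nu=100n/\eta$ and fix $L$ so that

$$L\ge\nu^{16}R.\tag{4.4}$$

As $\nu\le(mR/\eta)^{O(1)}\log^3L$, this is possible with $L$, and hence $n$, bounded by $(mR/\eta)^{O(1)}$.

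### 4.2. A bound for rational functions

**Lemma 4.2.** *Let $f=\phi/\psi$, where $\phi$ and $\psi$ are polynomials of degree at most $m$. Suppose that $f$ has no pole in $D(\lambda,1+\eta)$ and none at any $c_j$. Then*

$$\|f(K_\lambda)-f(K_*)\|\le\frac{74R}{L}\,\max_{j\ \mathrm{far}}\|f(B_j)\|.$$

*Proof.* Take $\phi/\psi$ in lowest terms. By homogeneity it suffices to prove the bound $74R/L$ when $\|f(B_j)\|\le1$ for all far $j$.

*Local approximation.* For far $j$, let $p_j$ be the Taylor polynomial of $f$ at $c_j$ of degree less than $h$, written in the variable $\zeta=(z-c_j)/r_j$. Its coefficients form the first row of $f(B_j)$, so they have 2-norm at most $1$. In particular, $|p_j|\le2$ on $\frac12D_j$.

The polynomial $\psi p_j-\phi$ is divisible by $\zeta^h$, and $\deg\phi<h$. It therefore consists of the terms of $\psi p_j$ of degree at least $h$. By Parseval's identity its coefficients have 2-norm at most $\max_{D_j}|\psi|$, so

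$$|\psi p_j-\phi|\le2^{1-h}\max_{D_j}|\psi|\quad\text{on }\tfrac12D_j.$$

If $z\in\frac12D_j$ has distance at least $s$ from all poles, comparison of linear factors gives $\max_{D_j}|\psi|\le(1+2L/s)^m|\psi(z)|$. For all such $z$,

$$|f(z)-p_j(z)|\le\epsilon_h.\tag{4.5}$$

*Removal of the poles.* Start with the discs of radius $s$ about the poles. Whenever two discs meet, replace them by a disc that contains both and whose radius is at most the sum of their radii. This ends with at most $m$ disjoint discs $\Delta_i$ whose radii sum to at most $ms$. Each contains a pole, and their boundaries have distance at least $s$ from all poles.

Suppose that $\Delta_i$ meets $D(0,3L)$. A pole in $\Delta_i$ lies in $\frac18D_j$ for some far $j$, and then $\Delta_i\subset\frac12D_j$ because $2ms=\eta/128$. For $z\notin\Delta_i$, the sum of the principal parts of $f$ in $\Delta_i$ is

$$f_i(z)=\frac1{2\pi \mathrm i}\oint_{\partial\Delta_i}\frac{f(w)-p_j(w)}{z-w}\,dw .$$

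By (4.5), $|f_i|\le\epsilon_h$ outside $2\Delta_i$. Subtracting all these $f_i$ from $f$ gives a function $F$, analytic on $D(0,3L)$, with

$$|F-f|\le m\epsilon_h\quad\text{outside }\Omega:=\bigcup_i2\Delta_i.\tag{4.6}$$

*The regular part is almost constant.* Let $j$ be far with $\frac12D_j\subset D(0,3L)$. The diameters of the discs forming $\Omega$ sum to at most $\eta/64<r_j/4$. Hence some circle about $c_j$ with radius between $r_j/4$ and $r_j/2$ avoids $\Omega$. On this circle $|F-p_j|\le1/L$, by (4.2), (4.5) and (4.6). The maximum principle extends the bound to $\frac14D_j$.

This applies to $D_1$ and to every $D_j$ for which $\frac18D_j$ meets the circle $|z|=L$. Therefore $|F(c_1)-f(c_1)|\le1/L$, and $|F|\le3$ on $D(0,L)$. By the Schwarz lemma, $|F(z)-F(0)|\le6|z|/L$ there.

Every point of $\Omega$ is within $3ms<\eta/2$ of a pole, so (4.6) holds on $D(\lambda,1+\eta/2)\subset D(0,2R)$. Combining the bounds gives

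$$|f(z)-f(c_1)|\le\frac{12R+24R+2}{L}\le\frac{37R}{L}\qquad\text{for }z\in D(\lambda,1+\eta/2).$$

For near $j$, von Neumann's inequality for the contraction $N_h$ now gives $\|f(B_j)-f(c_1)I\|\le37R/L$. The same bound holds for the scalar blocks $B_j'$ and $[\lambda]$. All other blocks of $K_\lambda$ and $K_*$ agree. □

### 4.3. Proof of Theorem 4.1

Let $G$ be a Gaussian $n\times n$ matrix, $g_0,\dots,g_m$ Gaussian vectors, and $U$ a Haar distributed unitary matrix, all independent. Put

$$\epsilon=\nu^{-3},\qquad X=I+\epsilon G,\qquad a_0=e_1+\epsilon g_0,\qquad a_l=g_l\quad(1\le l\le m),$$

and consider the random problem

$$A=UXK_\lambda X^{-1}U^H,\qquad x^{(0)}=UXa_0.\tag{4.7}$$

By Markov's inequality, each of the bounds

$$\|G\|_F\le\nu,\qquad\sum_l\|g_l\|^2\le\nu^2\tag{4.8}$$

fails with probability at most $n^2/\nu^2\le\eta/100$.

When both hold, $\|u_1\|\le\operatorname{cond}(X)\le1+3\nu^{-2}$, $\|b-x_1\|\le3\nu^{-2}$ and $\|A\|\le6L$. By (2.3) and (4.3), $\varrho\ge(1+\eta/4)/\operatorname{cond}(X)^2\ge1$. Also $\varrho\le1+\eta/4$, since some $j$ is near and so $\lambda+1+\eta/4$ is an eigenvalue. The problem then has all the stated properties, and it remains to bound the probability in (4.1).

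*Step 1: reduction to a rational Krylov procedure.* Fix any matrix $A_0$ and vector $x$, and let $\gamma_1,\dots,\gamma_m$ be further independent Gaussian vectors. We simulate the algorithm on $(UA_0U^H,I,Ux)$ by calls to $A_0$, sampling $U$ only as needed.

Let $\mathcal V$ be the subspace on which $U$ has been sampled, initially the span of $x$. Given the past, $U$ restricted to $\mathcal V^\perp$ is a uniformly distributed isometry onto $(U\mathcal V)^\perp$. Write the vector in the $i$th call as $Uv+w$, with $v\in\mathcal V$ and $w\perp U\mathcal V$. Then $U^Hw$ has the same conditional law as $\|w\|\,\Pi\gamma_i/\|\Pi\gamma_i\|$, where $\Pi$ projects orthogonally onto $\mathcal V^\perp$. We take this as its value and enlarge $\mathcal V$. We then make the call to $A_0$ with $v+U^Hw$, sample $U$ on the new direction in the answer, and return $U$ times the answer.

The resulting *procedure* has the same law of shifts and output as the algorithm. It submits only known linear combinations of $x$, the $\gamma_l$ and earlier answers, and its rules do not depend on $A_0$.

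*Step 2: a change of starting vectors.* We use the procedure with $A_0=XKX^{-1}$ and $x=Xa_0$, but give it $Xa_l$ in place of $\gamma_l$. Call this *experiment $K$*.

If $\|G\|_F\le\nu$, the eigenvalues of $XX^H$ are $1+\xi_i$ with $|\xi_i|\le3\nu^{-2}$. Given $X$, the Kullback-Leibler divergence of the new vectors from the old ones is

$$m\sum_i\big(\xi_i-\ln(1+\xi_i)\big)\le9mn\nu^{-4}.$$

By Pinsker's inequality and (4.8), the replacement changes any probability by at most $2\eta/100$.

Let $\mathcal Z$ be the set consisting of the shifts and the output in experiment $K_*$. Its law does not depend on $\lambda$. In either experiment, call a run a *miss* if its shifts and output all lie outside $D(\lambda,1+\eta)$.

*Step 3: comparison of the generated vectors.* Every vector seen in experiment $K$ has the form $X\Psi_K(\mathbf f)$, where

$$\Psi_K(\mathbf f)=\sum_{l=0}^mf_l(K)a_l$$

and $\mathbf f=(f_0,\dots,f_m)$ is a tuple of rational functions known to the procedure. By induction on the calls, all functions in a run have the form $\phi/\prod_i(z-\sigma^{(i)})$ with $\deg\phi\le m$. Here the product is over the solves not answered by "singular". In a miss, Lemma 4.2 therefore applies to every linear combination of them.

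Write $\Psi_\lambda$ and $\Psi_*$ for the two maps. The $j$th block of $\Psi_*(\mathbf f)$, arranged as an $h\times\mu$ matrix, is

$$\big[\,\epsilon f_0(B_j),\ f_1(B_j),\ \dots,\ f_m(B_j)\,\big]\,\Gamma_j,$$

where $\Gamma_j$ is a Gaussian $\mu\times\mu$ matrix made of entries of $g_0,\dots,g_m$. If $s_{\min}(\Gamma_j)<1/\nu$, some column of $\Gamma_j$ is within $\sqrt\mu/\nu$ of the span of the others. This has probability at most $\mu^2/\nu^2$.

Hence, except with probability $2\eta/100$, we have $s_{\min}(\Gamma_j)\ge1/\nu$ for all $j$ and $\|a_l\|\le\nu$ for all $l$. Fix such $g_0,\dots,g_m$. Then $\|f_l(B_j)\|\le\nu^4\|\Psi_*(\mathbf f)\|$ for all $j$ and $l$. Lemma 4.2, (4.4) and $74(m+1)\le\nu$ give

$$\|\Psi_\lambda(\mathbf f)-\Psi_*(\mathbf f)\|\le\delta\,\|\Psi_*(\mathbf f)\|,\qquad\delta=\nu^{-10},\tag{4.9}$$

for every $\mathbf f$ in the span of the tuples occurring in a miss.

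*Step 4: comparison of likelihoods.* Fix also the random numbers of the procedure, so that only $G$ is random. In a miss, the answers "singular" agree in the two experiments. By (4.9), the vectors $\Psi_\lambda(\mathbf f)$ and $\Psi_*(\mathbf f)$ satisfy the same linear relations. We may therefore discard each observed vector that is determined by earlier ones through such a relation.

The remaining $q\le2m+1$ observations form a matrix $Y=XV_K$. Here $V_K$ has linearly independent columns $\Psi_K(\mathbf f^{(i)})$, and $\mathbf f^{(i)}$ is determined by the first $i-1$ columns of $Y$, in the same way in both experiments. Multiplying the successive conditional Gaussian densities gives the same expression as for a fixed $V_K$. Thus the density of the run is

$$\mathcal L_K(Y)=(\pi\epsilon^2)^{-nq}\det(V_K^HV_K)^{-n}\exp\big(-\epsilon^{-2}\|(Y-V_K)V_K^+\|_F^2\big).$$

The ratio $\mathcal L_*/\mathcal L_\lambda$ is unchanged when $Y$, $V_*$ and $V_\lambda$ are multiplied on the right by the same nonsingular matrix. We may thus take $V_*$ to have orthonormal columns, and then $\|V_\lambda-V_*\|\le\delta$ by (4.9). Put $\omega=\|Y-V_*\|_F/\epsilon$. If $\omega\le\nu$, then

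$$\ln\frac{\mathcal L_*(Y)}{\mathcal L_\lambda(Y)}\le2nq\delta+\Big(\frac{\omega+\sqrt q\,\delta/\epsilon}{1-\delta}\Big)^2-\omega^2\le\nu^{-4}\le\frac\eta{100}.$$

In experiment $K_*$ we have $\omega=\|GV_*\|_F\le\|G\|_F$, so $\omega>\nu$ has probability at most $\eta/100$. Integrating over the misses, and then over the variables that were fixed, we obtain

$$\Pr\nolimits_{K_\lambda}(\text{miss})\ge\Pr\nolimits_{K_*}(\text{miss})-4\eta/100.$$

Let $P=\Pr(\operatorname{dist}(\lambda,\mathcal Z)\le1+\eta)$. By Steps 1 and 2, the probability of $|\hat\sigma-\lambda|\le1$ on the random problem (4.7) is at most $P+0.06\eta$. Hence on some problem satisfying (4.8) it is at most $(P+0.06\eta)/(1-0.02\eta)\le P+\eta$. □

### 4.4. The number of shifts

Fix $\kappa>1$, $t>0$ and $\tau\ge0$. Let $k(R,p)$ be the least number of distinct shifts with which an algorithm succeeds, with probability at least $p$, on every problem in $\mathcal P(R,\kappa,t)$. The number of calls may be arbitrary, provided that it is bounded independently of $n$.

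Let $\mathcal N(R)$ be the least number of closed unit discs that cover $D(0,R)$. Kershner's theorem [9] gives $\mathcal N(R)/R^2\to2\pi/\sqrt{27}$ as $R\to\infty$.

**Corollary 4.3.** *For $R\ge2$ and $0<p\le1$,*

$$k(R,p)\ge pR^2-1,\qquad k(R,1)\ge\mathcal N(R)-1.\tag{4.10}$$

*If $\theta=32\kappa(t+\tau)<1$ and $p\le\pi/\sqrt{12}$ are fixed, then, as $R\to\infty$,*

$$k(R,p)\le\frac{p+o(1)}{(1-\theta)^2}R^2,\qquad k(R,1)\le\frac{2\pi/\sqrt{27}+o(1)}{(1-\theta)^2}R^2.$$

*Proof.* For small $\eta$ we have $\mathcal P(R,1+\eta,\eta)\subset\mathcal P(R,\kappa,t)$. Averaging (4.1) over $\lambda\in D(0,R)$ gives $p\le(k+1)(1+\eta)^2/R^2+\eta$. Letting $\eta\to0$ proves the first bound.

Suppose that $k+1<\mathcal N(R)$. By compactness there are $\eta_0>0$ and a finite set $\mathcal F\subset D(0,R)$ that cannot be covered by $k+1$ discs of radius $1+\eta_0$. For $\eta\le\eta_0$, some $\lambda\in\mathcal F$ has distance more than $1+\eta$ from $\mathcal Z$ with probability at least $1/|\mathcal F|$. If also $\eta<1/|\mathcal F|$, then (4.1) excludes certain success.

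For the upper bounds, apply Theorem 3.3 to the points in $D(0,R+1)$ of a uniformly translated hexagonal lattice. Almost surely none of them equals $\lambda_1$. If the area per point is $\pi(1-\theta)^2/p$ with $p\le\pi/\sqrt{12}$, the discs of radius $1-\theta$ about the points do not overlap, and they cover $\lambda_1$ with probability $p$. If the area per point is $\sqrt{27}(1-\theta)^2/2$, they cover the plane. □

**Remark 4.4.** The starting vectors in (4.7) are accurate in angle but have large residuals. This is unavoidable. By (2.1), $|\lambda_1-\sigma|\le\kappa\|(A-\sigma M)x^{(0)}\|/(1-\kappa t)$ when $\|Mx^{(0)}\|=1$, so a small residual would already locate the eigenvalue.

## 5. Adjoints and pencils with one finite eigenvalue

Theorem 4.1 does not allow adjoints, and its matrices have many eigenvalues in the search region. We now remove both features, at the price of slightly inexact operations, bounded shifts and a much larger dimension.

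A *two-sided algorithm* may also request products with $A^H$ and $M^H$ and solves with $(A-\sigma M)^H$. In this section solves have a fixed tolerance $\tau>0$, and the answer to a product with a vector $v$ may also be in error by $\tau\|v\|$.

**Theorem 5.1.** *Let $R\ge2$, $0<\eta\le1/2$, $\tau>0$ and $\Sigma\ge R$. Consider a two-sided algorithm that makes at most $m\ge1$ calls with at most $k$ distinct shifts, all in $D(0,\Sigma)$. Then there is a random set $\mathcal Z$ of at most $k+1$ points with the following property. For every $\lambda\in D(0,R-\eta)$ there is a problem in $\mathcal P(R,1+\eta,\eta)$, with $\varrho=1$ and with $\lambda_1$ as its only finite eigenvalue, on which (4.1) holds for a suitable choice of admissible answers. Consequently the lower bounds (4.10) hold for these algorithms and pencils.*

The proof hides $\lambda$ at the end of a randomly rotated tridiagonal chain, a device from lower bounds in optimisation; see [17]. Step 3 is in the spirit of approximation by nilpotent operators [8].

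*Proof.* We choose large parameters $\Lambda$ and $\beta$, then $h$, then $\ell$, and finally $n$. All choices are uniform in $\lambda$.

*Step 1: a tree of Jordan blocks.* Start with coordinate vectors $e_0,\dots,e_m$, which form generation $0$. Take a unit vector $a=(a_0,\dots,a_m)^T$ with positive entries and $\|a-e_0\|\le\eta/2$. Let $H$ be the real symmetric tridiagonal matrix with

$$x^HHx=\sum_{i<m}|x_i/a_i-x_{i+1}/a_{i+1}|^2 .$$

Its kernel is spanned by $a$. On generation $0$ we place the block

$$C_\lambda=\Lambda H+\lambda a_m^{-2}e_me_m^T .$$

Put $r=\eta/8$. Choose $c_1,\dots,c_J$ so that the discs $D(c_j,r/2)$ cover $D(0,\Sigma)$, and let $B_j=c_jI+rN_h$. To each coordinate $e$ of generation $d<m$ and each $j$, attach two blocks of $h$ new coordinates of generation $d+1$.

- The *right block* has diagonal block $B_j$, and an entry $\beta^{-d-1}$ in row $e$ and the first column of the block.
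- The *left block* has diagonal block $B_j^T$, and an entry $\beta^{-d-1}$ in column $e$ and the first row of the block.

Delete all blocks with $|c_j-\lambda|\le1+3\eta/4$, together with their descendants. Call the resulting matrix $K=K^\circ+E$, where $K^\circ$ is block diagonal. Each row and column of $E$ has at most $J+1$ nonzero entries, so $\|E\|\le(J+1)/\beta$.

We have $a^TC_\lambda a=\lambda$. Block elimination with respect to $a$ and $a^\perp$ shows that $(C_\lambda-zI)^{-1}\to aa^T/(\lambda-z)$ as $\Lambda\to\infty$, uniformly on any small circle about $\lambda$. The surviving blocks satisfy $s_{\min}(B_j-\lambda I)\ge1+\eta/2$. Integrating the resolvent round such circles, we find that, as $\Lambda,\beta\to\infty$, the matrix $K$ has a simple eigenvalue $\lambda_1\to\lambda$ whose spectral projector tends to $aa^T$. This convergence is uniform in $h$.

For large $\Lambda$, the matrix $K^\circ-\lambda I$ is bounded below by $1+\eta/2$ on $a^\perp$. Using (2.3), we can therefore fix $\Lambda$ and $\beta$ so that the eigenpair $(\lambda_1,x)$ of $K$ satisfies

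$$|\lambda_1-\lambda|\le\eta/4,\qquad\|x-a\|\le\eta/4,\qquad\|u_1\|\le1+\eta,\qquad\operatorname{sep}\ge1,$$

and so that $2(J+1)/\beta\le\tau/4$.

*Step 2: solutions that do not involve $\lambda$.* For $|\sigma|\le\Sigma$, take the first $j$ with $|\sigma-c_j|\le r/2$. If $|\sigma-\lambda|>1+\eta$, this index survives the deletion. Put $\zeta=(\sigma-c_j)/r$. For a coordinate $e$ of generation $d<m$, let $y_e$ be the vector $\beta^{d+1}(1,\zeta,\dots,\zeta^{h-1})^T$ placed in the right block attached to $(e,j)$.

Then $(K-\sigma I)y_e-e$ is a sum of two terms. One lies in that block and has norm at most $\beta^m2^{-h}$. The other lies in the left blocks attached to it and has norm at most $2\sqrt J/\beta$. Terms of the same kind have disjoint supports for different $e$.

Choose $h$ with $\beta^m2^{-h}\le\tau/4$. For $z=\sum z_ee$ supported in generations below $m$, the vector $y=\sum z_ey_e$ then satisfies

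$$\|(K-\sigma I)y-z\|\le\tfrac\tau2\|z\|,\qquad\|y\|\le2\beta^m\|z\|.\tag{5.1}$$

The same holds for $(K-\sigma I)^H$, with left and right blocks interchanged and $\bar\zeta$ in place of $\zeta$.

*Step 3: moving the other eigenvalues to infinity.* With respect to $x$ and $x^\perp$, write

$$K-\lambda_1I=\begin{bmatrix}0&w^H\\0&T\end{bmatrix}.$$

Let $\xi=\ell^{-1/2}(1,\dots,1)^T\in\mathbb C^\ell$, and define

$$\hat M=\begin{bmatrix}1&0\\0&I\otimes N_\ell\end{bmatrix},\qquad \hat A=\lambda_1\hat M+\begin{bmatrix}0&w^H\otimes\xi^T\\0&T\otimes I_\ell\end{bmatrix}.$$

Then $\det(\hat A-\sigma\hat M)=(\lambda_1-\sigma)(\det T)^\ell$, so $\lambda_1$ is the only finite eigenvalue. The separation and $\|u_1\|$ are the same as for $K$, and $\|S_{22}\|=1$.

Consider the isometry $\iota(\alpha x+v)=(\alpha,v\otimes\xi)$, where $v\perp x$. It satisfies

$$(\hat A-\lambda_1\hat M)\iota=\iota(K-\lambda_1I),\qquad\|\hat M\iota-\iota\|\le\ell^{-1/2},\tag{5.2}$$

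and the same relations hold with the three matrices $\hat A-\lambda_1\hat M$, $K-\lambda_1I$ and $\hat M$ replaced by their adjoints. Choose $\ell$ with $4\Sigma\beta^m\ell^{-1/2}\le\tau/4$ and $\ell^{-1/2}\le\eta/8$.

Let $\hat n$ be the order of $\hat A$. With $U$ Haar distributed of order $n>\hat n$, set

$$A=U(\hat A\oplus I)U^H,\qquad M=U(\hat M\oplus0)U^H,\qquad W=U\begin{bmatrix}\iota\\0\end{bmatrix},\qquad x^{(0)}=We_0 .$$

For every $U$ this problem lies in $\mathcal P(R,1+\eta,\eta)$, has $\varrho=1$, and has one finite eigenvalue.

*Step 4: the answers.* We keep a set $\mathcal R$ of revealed coordinates, initially $\{e_0\}$. Write the vector in the $i$th call as $v=Wz+v_\perp$, where $z$ is supported on $\mathcal R$ and $v_\perp\perp We$ for all $e\in\mathcal R$. We answer as follows.

- A product with $M$ or $M^H$ returns $Wz$.
- A product with $A$ returns $WK^\circ z+v_\perp$. For $A^H$ we use $(K^\circ)^H$.
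- A solve, or an adjoint solve, returns $Wy+v_\perp$, with $y$ from Step 2.

We then add to $\mathcal R$ the coordinate $e_i$ and all blocks used in the answer. Before each call, $\mathcal R$ lies in generations below $m$ and does not contain $e_m$. Hence the answers are combinations of $v$ and the revealed vectors $We$, with coefficients that do not involve $\lambda$. Each newly revealed $We$ is a uniformly distributed unit vector orthogonal to the earlier ones.

These rules therefore define a run on the undeleted tree whose law does not depend on $\lambda$. Let $\mathcal Z$ consist of its shifts and output. Until a shift enters $D(\lambda,1+\eta)$ no deleted block is needed, and the run on our problem has the same law.

It remains to check that the answers are admissible. By (5.1), (5.2) and the bound on $\|E\|$, the part $Wz$ contributes an error of at most $\frac34\tau\|v\|$. Let $v'$ consist of the first $\hat n$ coordinates of $U^Hv_\perp$. The part $v_\perp$ contributes at most $(\|\hat A\|+\Sigma+1)\|v'\|$.

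Given the past, $U^Hv_\perp$ is uniformly distributed on a sphere in the orthogonal complement of the revealed vectors $U^HWe$. So $\|v'\|^2$ has conditional mean at most $(\hat n/n)\|v\|^2$. For large $n$, Markov's inequality shows that an inadmissible answer occurs with probability at most $\eta$.

If an answer would be inadmissible, or a shift enters $D(\lambda,1+\eta)$, we answer exactly from then on. Since $|\hat\sigma-\lambda_1|\le1$ implies $|\hat\sigma-\lambda|\le1+\eta$, inequality (4.1) holds on average over $U$, and hence for some $U$. The bounds (4.10) follow as in Corollary 4.3, using $D(0,R-\eta)$ and taking $\mathcal F$ in the interior of $D(0,R)$. □

## 6. Two ways to avoid the search

The first result shows that the conditioning of the eigenvector basis, which [6] removes from the local theory, matters again outside the disc (1.2).

**Proposition 6.1.** *Let $(A,I,x^{(0)})\in\mathcal P(R,\kappa,t)$, and suppose that $A$ has a nonsingular eigenvector matrix $V$ with*

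$$75\,\kappa t\operatorname{cond}(V)\sqrt{1+\ln4n}\le1 .$$

*Then success can be achieved with an expected number $O(\log R)$ of exact solves.*

*Proof.* Suppose that $\lambda_1\in D(c,r)$, and draw $\sigma$ uniformly from this disc. With probability at least $3/4$, all eigenvalues $\lambda_j$ satisfy $|\lambda_j-\sigma|\ge r/\sqrt{4n}$. The expectation of $|\lambda_j-\sigma|^{-2}$ restricted to this event is at most $(1+\ln4n)/r^2$. By Markov's inequality, with probability at least $1/2$,

$$\|(A-\sigma I)^{-1}(b-x_1)\|\le2t\operatorname{cond}(V)\sqrt{1+\ln4n}\,/r .$$

In that case $y=(A-\sigma I)^{-1}b$ satisfies (3.2) with $\omega=1/(\lambda_1-\sigma)$, and so (3.1) holds. Whenever (3.1) holds, Lemma 3.2 gives $\lambda_1\in D(\sigma+1/\alpha,r/3)$. Repeat until the radius is below $1/2$. □

The second result needs no assumption on the eigenvector basis or on $\varrho$. It leaves the model of section 2 by prescribing which inexact solution is returned. The rule is a form of the residual principle from regularisation theory [11].

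**Proposition 6.2.** *Let $\|u_1\|\le\kappa$, $\|b-Mx_1\|\le t\le\tau$ and $\kappa(t+\tau)\le1/32$. For any $\sigma\ne\lambda_1$, let $y$ minimise $\|(I-bb^H)My\|$ subject to $\|(A-\sigma M)y-b\|\le\tau$, and put $\alpha=b^HMy$. Then*

$$|\lambda_1-\sigma-1/\alpha|\le|\lambda_1-\sigma|/30 .$$

*Proof.* The vector $x_1/(\lambda_1-\sigma)$ is feasible. Hence $w=(I-bb^H)My$ satisfies $|\lambda_1-\sigma|\|w\|\le t$. Inserting $My=\alpha b+w$ into (2.1) gives

$$|(\lambda_1-\sigma)\alpha-1|\le\frac{\kappa(t+\tau)}{1-\kappa t}\le\frac1{31},$$

which implies the claim. □

If $\sigma=\lambda_1$, then by (2.1) there is no feasible vector, and this identifies the eigenvalue. Starting from $\sigma=0$, the update $\sigma\leftarrow\sigma+1/\alpha$ therefore succeeds after at most $1+\log_{30}(2R)$ steps. Thus, for small $\eta$, the problems of Theorem 4.1 require of order $R^2$ exact solves, but only $O(\log R)$ inexact solves of this kind. Each of the latter is a constrained least-squares problem, and we make no claim here about its cost.
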